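\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,stmaryrd}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\IPL}{\mathrm{IPL}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\indicator}[1]{\left\llbracket #1 \right\rrbracket}

\title{Sparsification of Phylogenetic Covariance Matrices\\ of $k$-Regular Trees by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $T$ be drawn uniformly from the ordered $k$-regular trees of a given size, where $k\ge2$, and give its edges arbitrary non-negative lengths. Svihla and Lladser showed that the fraction of non-zero entries of the phylogenetic covariance matrix of $T$, written in the Haar-like wavelet basis, tends to zero in probability as the size grows. They deduced this from asymptotic formulas for the mean and variance of the internal path length of $T$, obtained by singularity analysis. We give a short, self-contained proof of the sparsification result and of both formulas, with the same error terms and with implied constants that do not depend on $k$. The subtrees hanging from a fixed path are exchangeable, and this fact alone determines the law of the depth of a random branching node. The mean and variance of the path length are then read off from the first four moments of that depth. The proof uses no generating functions and no formula for the number of trees.
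\end{abstract}

{\small\noindent\textbf{Keywords:} exchangeability, Haar-like wavelets, internal path length, phylogenetic covariance matrix, Rayleigh distribution, sparsification}

\section{Introduction}
\label{sec:introduction}

When data points are the leaves of a rooted tree, a standard model takes the covariance of two of them to be the length of the path they share from the root. For a tree with root $\circ$, leaf set $L$ and edge lengths $\ell(e)\ge0$, this gives the \textit{phylogenetic covariance matrix}
\begin{equation}\label{eq:cov}
    C(i,j):=\sum_{e\in[i\wedge j,\circ]}\ell(e),\qquad i,j\in L,
\end{equation}
where $i\wedge j$ is the least common ancestor of $i$ and $j$, and $[i\wedge j,\circ]$ is the set of edges joining it to the root. Such a matrix is typically dense, and thus costly to store when the tree is large.

Gorman and Lladser~\cite{GL} found that, for most large binary trees, nearly all entries of $C$ vanish in the basis of Haar-like wavelets of~\cite{GNC}. Svihla and Lladser~\cite{SL} extended this to uniformly random $k$-regular trees, for each $k\ge2$. Their main result has two parts: estimates for the mean and variance of the internal path length~\cite[Theorem 3.2]{SL}, and the sparsification statement drawn from them~\cite[Corollary 3.3]{SL}. Their proof uses a bivariate generating function, hypergeometric identities, the smooth implicit function schema and a transfer theorem. The variance is treated there in a sketch.

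Path lengths of random trees have a long history. The leading terms of the two estimates belong to the theory developed by Meir and Moon~\cite{MM}, Tak\'acs~\cite{Tak}, Aldous~\cite{Ald} and Janson~\cite{Jan03}, and recent moment calculations still proceed by generating functions~\cite{LZ,LW}. For $k=2$, there are elementary derivations of the mean that rest on formulas for the number of trees~\cite{KR,GFZ}. Closest in spirit to our argument is the work of Addario-Berry, Donderwinkel, Maazoun and Martin~\cite{ADMM}. They use the Foata--Fuchs coding of trees by words to identify the depth of a random leaf with the first repeat in a random word, which turns it into a birthday problem. The same coding leads, by a considerably longer argument, to tail bounds for the height~\cite{AD} that also imply sparsification.

Here we prove both parts of the main result of~\cite{SL} without counting or coding trees. Let $D$ be the depth of a uniformly chosen branching node of the random tree. The proof has three steps.
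\begin{enumerate}
    \item Permuting the subtrees that hang from a path gives $\PP(D=s\mid D\ge s)$ exactly (Proposition~\ref{prop:hazard}). This step already suffices for sparsification.
    \item Two elementary bounds on the logarithm place $D$ within $O(1)$ of a Rayleigh variable (Proposition~\ref{prop:coupling}).
    \item The second moment of the path length is a multiple of the mean of an explicit quartic polynomial in $D$ (Lemma~\ref{lem:moments}), so no joint law of two depths is needed.
\end{enumerate}
Theorem~\ref{thm:zeta}, Theorem~\ref{thm:main} and Corollary~\ref{cor:sparse} below contain Theorem 3.1, Theorem 3.2 and Corollary 3.3 of~\cite{SL}, respectively. No result from the works cited is used in the proofs.

Several ingredients are borrowed. The reduction of sparsity to path length comes from~\cite{GL,SL}. Cutting a tree into a fixed part and a hanging forest is standard, although one normally goes on to count the forests; see~\cite{Jan20}. The birthday-type law of a depth and its Rayleigh limit are well known~\cite{MM,ADMM}, as is the use of exponential variables in birthday problems~\cite{CP}. Our contribution is the route: exchangeability replaces the enumeration, and the variance is reduced to the depth of one node. We have not found this argument in the literature.

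\subsection{Notation and Terminology}

Fix integers $k\ge2$ and $n\ge1$. A \textit{$k$-regular tree} is an ordered rooted tree $T$ in which the root $\circ$ has one child and every other node has $k$ children or none. We write $L$ for its leaves and $I$ for its interior nodes, with $\circ\in I$. The elements of $B:=I\setminus\{\circ\}$ are the \textit{branching nodes}, and $n=|B|=|I|-1$. Thus $T$ has $kn+1$ nodes besides the root, and $|L|=(k-1)n+1$.

The children of $v\in B$ are $v_1,\ldots,v_k$. The subtree formed by a node $v$ and its descendants is $T(v)$, and $L(v)$ and $I(v)$ are its sets of leaves and interior nodes. Two nodes are \textit{comparable} if they are equal or one descends from the other. Depth is distance from $\circ$, and the \textit{internal path length} is
\[
    \IPL(T):=\sum_{v\in I}\depth(v)=\sum_{v\in B}\depth(v).
\]

As in~\cite{SL}, a \textit{uniformly random} $k$-regular tree is one drawn uniformly from the ordered $k$-regular trees with a given value of $|I|$. Its edge lengths are arbitrary and may depend on the tree. We write $\indicator{\cdot}$ for indicators, $\psi'$ for the transpose of $\psi$, and
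\[
    a:=\frac{k-1}{k}\in\left[\tfrac12,1\right).
\]
\textbf{All constants implied by $O(\cdot)$ are absolute; in particular, they do not depend on $k$.}

\section{Haar-like Wavelets of a $k$-Regular Tree}
\label{sec:wavelets}

We recall the basis used in~\cite{GNC,SL} and isolate the one property of it that we need.

\begin{definition}[Haar-like wavelets]
    The wavelet associated with $\circ$ is the constant function $|L|^{-1/2}$ on $L$. With each $v\in B$ we associate $k-1$ wavelets: for $1\le m<k$, put $J:=L(v_1)\cup\cdots\cup L(v_m)$ and $K:=L(v_{m+1})$, and let
    \[
        \phi_{v,m}(i):=\sqrt{\frac{|J|\,|K|}{|J|+|K|}}\left(\frac{\indicator{i\in J}}{|J|}-\frac{\indicator{i\in K}}{|K|}\right),\qquad i\in L.
    \]
\end{definition}

Each $\phi_{v,m}$ has unit norm, vanishes outside $L(v)$, and sums to zero. Given two distinct wavelets, one of them sums to zero and the other is constant on its support. Hence the $1+(k-1)n=|L|$ wavelets form an orthonormal basis of $\RR^L$.

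\begin{lemma}\label{lem:zero}
    If $\psi_u$ and $\psi_v$ are wavelets associated with incomparable nodes $u,v\in I$, then $\psi_u'\,C\,\psi_v=0$.
\end{lemma}

\begin{proof}
    Neither node is $\circ$, so both wavelets sum to zero. If $i\in L(u)$ and $j\in L(v)$ then $i\wedge j=u\wedge v$. By (\ref{eq:cov}), $C$ therefore equals a constant $c$ on $L(u)\times L(v)$, and
    \[
        \psi_u'\,C\,\psi_v=c\sum_{i\in L(u)}\psi_u(i)\sum_{j\in L(v)}\psi_v(j)=0.\qedhere
    \]
\end{proof}

\section{Sparsification of the Covariance Matrix}
\label{sec:sparsification}

Let $\Phi$ be the orthogonal matrix whose columns are the wavelets of $T$, and let $\zeta$ be the fraction of entries of $\Phi'C\Phi$ that are zero. We begin with a deterministic bound, which is proved as in~\cite{GL,SL}.

\begin{theorem}\label{thm:zeta}
    For every $k$-regular tree, with any edge lengths,
    \[
        1-\zeta\le\frac{(k-1)^2}{|L|^2}\big(|I|+2\,\IPL(T)\big)\le\frac{|I|+2\,\IPL(T)}{n^2}.
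    \]
\end{theorem}

\begin{proof}
    A node $v$ has $\depth(v)$ proper ancestors, so $I\times I$ contains $|I|+2\,\IPL(T)$ comparable pairs. Each of them accounts for at most $(k-1)^2$ entries of $\Phi'C\Phi$, and all other entries vanish by Lemma~\ref{lem:zero}. The second inequality holds because $|L|>(k-1)n$.
\end{proof}

Since $|L|\ge|I|$, the first inequality implies~\cite[Theorem 3.1]{SL}. \textbf{From here on, $T$ is a uniformly random $k$-regular tree with $n$ branching nodes.}

\subsection{Interlude on the Depth of a Random Node}

Given $T$, choose one of its $n$ branching nodes uniformly, and let $D\in\{1,\ldots,n\}$ be its depth. Then
\begin{equation}\label{eq:mean}
    \IPL(T)=n\,\EE[D\mid T],\qquad\text{so}\qquad \EE[\IPL(T)]=n\,\EE[D].
\end{equation}

To speak of the same node in different trees, we name nodes by \textit{addresses}, which are words over $\{1,\ldots,k\}$. The child of $\circ$ is the empty word, and the $j$-th child of $v$ is $v$ followed by the letter $j$. An address of depth $s$ has $s-1$ letters, so there are $k^{s-1}$ of them.

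A \textit{stem} is a finite, non-empty set of addresses that is closed under taking prefixes; $B$ is an example. An \textit{exit} of a stem $\tau$ is a child of an element of $\tau$ that is not itself in $\tau$. A stem of size $s$ has $ks-(s-1)=(k-1)s+1$ exits.

\begin{lemma}\label{lem:symmetry}
    Let $\tau$ be a stem of size $s$. The probability $p_s:=\PP(\tau\subseteq B)$ depends on $\tau$ only through $s$. If $s\le n$ then, for every exit $w$ of $\tau$, the expected number of nodes of $T(w)$ given $\tau\subseteq B$ is
    \[
        \frac{kn+1-s}{(k-1)s+1}.
    \]
\end{lemma}

\begin{proof}
    A tree with $\tau\subseteq B$ is specified by listing the subtrees at the exits of $\tau$, in lexicographic order. The possible lists are all sequences of $(k-1)s+1$ ordered trees, with $k$ or no children at each node, that have $n-s$ interior nodes in total. This set of lists depends only on $s$, which proves the first claim. It is also invariant under permuting the entries. So, given $\tau\subseteq B$, the subtrees have the same expected size. Together they contain the $kn+1-s$ nodes outside $\tau\cup\{\circ\}$, which proves the second claim.
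\end{proof}

An address is a branching node exactly when the stem formed by its prefixes lies in $B$. Hence
\begin{equation}\label{eq:profile}
    n\,\PP(D=s)=k^{s-1}p_s,\qquad s\ge1.
\end{equation}
The next identity is the heart of the proof.

\begin{proposition}\label{prop:hazard}
    For $1\le s\le n$,
    \begin{equation}\label{eq:hazard}
        \big((k-1)s+1\big)\,\PP(D\ge s)=(kn+1-s)\,\PP(D=s).
    \end{equation}
\end{proposition}

\begin{proof}
    Fix an address $v$ of depth $s$ and condition on $v\in B$. The $k$ children of $v$ are exits of the stem formed by the prefixes of $v$. The nodes of their subtrees are precisely the children of the nodes in $I(v)$, so they number $k\,|I(v)|$. By Lemma~\ref{lem:symmetry},
    \[
        \EE\big[\,|I(v)|\;\big|\;v\in B\,\big]=\frac{kn+1-s}{(k-1)s+1}.
    \]
    Every branching node of depth at least $s$ lies in $I(v)$ for exactly one $v\in B$ of depth $s$. Summing over the addresses of depth $s$ gives
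    \[
        n\,\PP(D\ge s)=k^{s-1}p_s\cdot\frac{kn+1-s}{(k-1)s+1},
    \]
    and (\ref{eq:profile}) completes the proof.
\end{proof}

\begin{corollary}\label{cor:crude}
    $\EE[\IPL(T)]\le2n^{3/2}$.
\end{corollary}

\begin{proof}
    Sum (\ref{eq:hazard}) over $s$. The left side is at least $(k-1)\,\EE[1+2+\cdots+D]\ge(k-1)\,\EE[D^2]/2$, and the right side is at most $kn$. So $\EE[D]^2\le\EE[D^2]\le2n/a\le4n$, and (\ref{eq:mean}) applies.
\end{proof}

A reader interested only in sparsification may now go to Corollary~\ref{cor:sparse}. For the sharp constants, we compare $D$ with a Rayleigh variable.

\begin{proposition}\label{prop:coupling}
    Let $Y$ be exponential with mean one, and let $R:=\sqrt{2nY/a}$. There is a random variable $\tilde D$, with the same law as $D$, such that
    \[
        -1\le R-\tilde D\le2+4Y.
    \]
    Consequently,
    \begin{equation}\label{eq:Dmoments}
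        \EE[D]=\sqrt{\frac{\pi n}{2a}}+O(1),\qquad \EE[D^3]=O(n^{3/2}),\qquad \EE[D^4]=\frac{8n^2}{a^2}+O(n^{3/2}).
    \end{equation}
\end{proposition}

\begin{proof}
    By (\ref{eq:hazard}), $\PP(D>s)=\prod_{j=1}^s(1-h_j)$ for $0\le s\le n$, where $h_j:=\frac{(k-1)j+1}{kn+1-j}$. For $1\le j<n$,
    \[
        \frac{aj}{n}\le h_j\le-\log(1-h_j)\le\frac{h_j}{1-h_j}=\frac{(k-1)j+1}{k(n-j)}\le\frac{a(j+1)}{n-j}.
    \]
    Put $\Lambda(s):=-\log\PP(D>s)$, so that $\Lambda(0)=0$ and $\Lambda(n)=\infty$. Summing over $j\le s$ gives
    \begin{equation}\label{eq:sandwich}
        \frac{a\,s^2}{2n}\le\Lambda(s)\le\frac{a\,(s+2)^2}{2(n-s)},\qquad 0\le s<n.
    \end{equation}
    Let $\tilde D$ be the least $s\ge1$ with $\Lambda(s)\ge Y$. Then $\PP(\tilde D>s)=e^{-\Lambda(s)}=\PP(D>s)$, so $\tilde D$ has the law of $D$.

    Since $\Lambda(\tilde D-1)\le Y$, the lower bound in (\ref{eq:sandwich}) gives $\tilde D-1\le R$. Since $Y\le\Lambda(\tilde D)$, the upper bound gives $R^2(1-\tilde D/n)\le(\tilde D+2)^2$, and this is trivially true when $\tilde D=n$. As $x\le\sqrt x$ on $[0,1]$, it follows that $R(1-\tilde D/n)\le\tilde D+2$. Thus, whenever $R\ge\tilde D$,
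    \[
        R-\tilde D\le2+\frac{R\tilde D}{n}\le2+\frac{R^2}{n}\le2+4Y.
    \]
    This proves the first claim.

    By Minkowski's inequality, $\|D\|_p=\|R\|_p+O(1)$ for $p\in\{1,3,4\}$, where $\|X\|_p:=\EE[|X|^p]^{1/p}$. Since $\EE[R^p]=(2n/a)^{p/2}\,\Gamma(1+p/2)$, we obtain (\ref{eq:Dmoments}).
\end{proof}

\subsection{Mean and Variance of the Internal Path Length}

We can now prove~\cite[Theorem 3.2]{SL}, uniformly in $k$.

\begin{theorem}\label{thm:main}
    Let $k\ge2$, and let $T$ be a uniformly random $k$-regular tree with $|I|\ge2$ interior nodes. Then
    \[
        \EE[\IPL(T)]=\sqrt{\frac{\pi k\,|I|^3}{2(k-1)}}\,\big(1+O(|I|^{-1/2})\big)
    \]
    and
    \[
        \VV[\IPL(T)]=\frac{k}{2(k-1)}\Big(\frac{10}{3}-\pi\Big)|I|^3\,\big(1+O(|I|^{-1/2})\big).
    \]
\end{theorem}

The square of the path length is a sum over pairs of nodes. By Lemma~\ref{lem:symmetry}, however, a pair is exactly as likely to lie in $B$ as a single address whose prefixes form a stem of the same size. This gives an exact formula.

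\begin{lemma}\label{lem:moments}
    $\EE[\IPL(T)^2]=n\,\EE[g(D)]$, where
    \[
        g(s):=a\left\{\binom{s+1}{2}^2-\binom{s+2}{4}\right\}+\frac{s^3}{k}=\frac{5a}{24}\,s^4+O(s^3).
    \]
\end{lemma}

\begin{proof}
    Take an ordered pair of addresses $(u,v)$, possibly equal, with depths $x$ and $y$. Their prefixes form a stem of size $s=x+y-\depth(u\wedge v)$, so $\max\{x,y\}\le s<x+y$. By Lemma~\ref{lem:symmetry}, the pair contributes $xy\,p_s$ to $\EE[\IPL(T)^2]$.

    We count the pairs with given $x$, $y$ and $s$. If $s=\max\{x,y\}$, one address is a prefix of the other, and there are $k^{s-1}$ pairs. Otherwise, there are $k^{x-1}$ choices for $u$. The remaining $s-x$ letters of $v$ are then free, except that the first must differ from the corresponding letter of $u$. This gives $(k-1)k^{s-2}=a\,k^{s-1}$ pairs. Therefore
    \[
        \EE[\IPL(T)^2]=\sum_{s\ge1}k^{s-1}p_s\Bigg\{a\sum_{\substack{1\le x,y\le s\\ x+y>s}}xy\;+\;(1-a)\sum_{\substack{x,y\ge1\\ \max\{x,y\}=s}}xy\Bigg\}.
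    \]
    The sum of $xy$ over all $1\le x,y\le s$ is $\binom{s+1}{2}^2$, and the terms with $x+y\le s$ add up to $\sum_{m=2}^{s}\binom{m+1}{3}=\binom{s+2}{4}$. The second inner sum is $\binom{s+1}{2}^2-\binom{s}{2}^2=s^3$. So the expression in braces is $g(s)$, and the lemma follows from (\ref{eq:profile}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Substituting (\ref{eq:Dmoments}) into (\ref{eq:mean}) and Lemma~\ref{lem:moments} gives
    \[
        \EE[\IPL(T)]=\sqrt{\frac{\pi n^3}{2a}}+O(n),\qquad
        \EE[\IPL(T)^2]=n\cdot\frac{5a}{24}\cdot\frac{8n^2}{a^2}+O(n^{5/2})=\frac{5n^3}{3a}+O(n^{5/2}).
    \]
    Hence
    \[
        \VV[\IPL(T)]=\frac{1}{2a}\Big(\frac{10}{3}-\pi\Big)n^3+O(n^{5/2}).
    \]
    Since $1/a=k/(k-1)\in(1,2]$ and $n=|I|-1$, these are the stated formulas.
\end{proof}

\begin{example}[Ternary trees with three branching nodes]
    Let $k=n=3$. By (\ref{eq:hazard}), $D$ equals $1,2,3$ with probabilities $\frac13,\frac5{12},\frac14$, and $g$ takes the values $1,8,\frac{89}{3}$ there. So $n\,\EE[D]=\frac{23}{4}$ and $n\,\EE[g(D)]=\frac{133}{4}$. Direct inspection gives the same two moments: nine of the twelve trees have internal path length $6$, and the other three have internal path length $5$.
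\end{example}

\subsection{Sparsification for Large Random Trees}

Our last result is~\cite[Corollary 3.3]{SL}, with an explicit rate. It relies only on Theorem~\ref{thm:zeta} and Corollary~\ref{cor:crude}.

\begin{corollary}\label{cor:sparse}
    Let $k\ge2$, and let $T$ be a uniformly random $k$-regular tree with $|I|=n+1\ge2$ interior nodes and arbitrary edge lengths. For every $\varepsilon>0$,
    \[
        \PP(1-\zeta\ge\varepsilon)\le\frac{6}{\varepsilon\sqrt n}.
    \]
    In particular, $\zeta\to1$ in probability as $|I|\to\infty$, even if $k$ varies with $|I|$.
\end{corollary}

\begin{proof}
    We have $\EE[1-\zeta]\le(n+1+4n^{3/2})/n^2\le6/\sqrt n$. Apply Markov's inequality.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The distribution of the tree enters the argument only through Lemma~\ref{lem:symmetry}. Sparsification follows by summing the resulting identity (\ref{eq:hazard}), with no asymptotic analysis. In the variance, the constant $\pi$ comes from the mean of a Rayleigh variable, while $10/3$ comes from its fourth moment and the leading coefficient $\frac14-\frac1{24}$ of $g/a$.

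The coupling also shows that poorly sparsified trees are exponentially rare, a conclusion that can otherwise be drawn from the height bounds of~\cite{AD}. The function $f(x):=\exp\big(a(x-1)^2/(4n)\big)$ is convex, and $0\le\tilde D-1\le R$. So (\ref{eq:mean}) and Jensen's inequality give
\[
    \EE\big[f\big(\IPL(T)/n\big)\big]\le\EE[f(D)]\le\EE[e^{Y/2}]=2.
\]
By Theorem~\ref{thm:zeta}, the event $1-\zeta\ge\varepsilon+4/n$ forces $\IPL(T)/n-1\ge\varepsilon n/2$. Markov's inequality then yields, for all $k\ge2$, $n\ge1$ and $\varepsilon>0$,
\[
    \PP\big(1-\zeta\ge\varepsilon+4/n\big)\le2\,e^{-\varepsilon^2n/32}.
\]

All of these probabilistic statements concern the uniform model. Under other models of phylogenies, such as the Yule model, subtrees hanging at different depths need not be exchangeable, and the argument does not apply as it stands.

\end{document}
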